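# Minimum Latency with Release Dates: The Speed a Fleet Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that k vehicles serve weighted requests in a metric space, and that each request has a release date, known in advance. The *latency* of a request is the time from its release until a vehicle reaches it. When all release dates are zero, the minimum total weighted latency can be approximated within a constant factor. We ask how much faster the vehicles of a polynomial-time algorithm must be to compete with an optimal unit-speed fleet when release dates are arbitrary.

We show that the answer is essentially linear in k. For n requests with integer data at most L, a randomized polynomial-time algorithm comes within a factor 1 + ε of the optimum at speed k·(log(knL)/ε)^{O(1)}, with no extra vehicles. Unless P = NP, speed k^{1−δ} does not suffice for any fixed δ > 0, even on trees and even for a ratio of n^{1−δ}. The algorithm rests on an extension of (α, β)-TSP-approximators to fleets with arbitrary time windows.

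## 1 Introduction

We are given a finite metric space with distance d, and k vehicles, each with a depot. A *schedule* gives each vehicle a sequence of visits (point, time), beginning at its depot at time 0. It has *speed s* if consecutive visits (u, t) and (u′, t′) satisfy d(u, u′) ≤ s(t′ − t).

Each of n requests has a location, a release date r_v and a positive weight w_v. If C_v is the first time at or after r_v at which the location is visited, the request has latency C_v − r_v. We wish to minimize Σ w_v(C_v − r_v). Distances, release dates and weights are integers at most L, where L ≥ 4.

With one vehicle and no release dates this is the minimum latency problem. Blum et al. [4] gave the first constant ratio. Goemans and Kleinberg [11] improved it by concatenating tours along a randomly shifted geometric sequence, and this led to the ratio 3.59 of Chaudhuri, Godfrey, Rao and Talwar [7]. Post and Swamy [16] obtained 7.183 for a fleet with a common depot and 8.497 for several depots. Sitters [17] gave approximation schemes for one vehicle on trees and in the plane.

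Several of these results tolerate release dates when the objective is Σ w_v C_v. That objective, however, counts time during which the request did not yet exist. A constant ratio for it says little about how long anyone waits.

Waiting time is much harder to control. For non-preemptive scheduling on one machine it is already NP-hard to approximate within n^{1/2−δ} [15]. The usual remedy is to give the algorithm extra speed [14]. For machines a constant speed-up suffices, both for one machine [3] and for many [13].

Less is known for routing, where the study of time windows includes the work of Tsitsiklis [18]. Frederickson and Wittman [8] showed that one vehicle needs only a constant speed-up to meet feasible windows of comparable lengths. Bansal, Blum, Chawla and Meyerson [2] gave an O(log² n)-approximation for the number of windows that one vehicle meets. Guo et al. [12] studied the maximum waiting time of deliveries from a depot. Bosman and Olver [5] treated arbitrary windows in a model that charges for travel but does not limit it.

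Our main result is a randomized polynomial-time (1 + ε)-approximation for total weighted latency, in any metric space, at speed k·(log(knL)/ε)^{O(1)}. The comparison is with the best unit-speed schedule for the same k vehicles. We know of no published guarantee of this kind even for k = 1.

We also show that the exponent of k cannot be lowered unless P = NP. Thus a fleet behaves quite differently from a bank of machines. We do not improve the ratio for the problem without release dates, and we have not tried to optimize the logarithmic factors.

### 1.1 Overview.

The algorithms of [4, 11] are built on (α, β)-TSP-approximators. These may miss α times as many points as the best tour of a given length, using a tour β times as long. We need the corresponding notion for time windows.

A *demand* v has a location, a closed window I_v and a positive integer penalty π_v. A schedule *serves* v if it visits the location during I_v, and otherwise pays π_v. Let Π ≥ 2 bound the sum of all penalties.

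**Definition 1** *An (α, β)-fleet-approximator is a polynomial-time algorithm that returns a schedule of speed β whose penalty is at most α times the least penalty of a schedule of speed 1.*

In Section 2 we show that β must be nearly k, whatever α is. The reason is that a line of vehicles can act as a relay. If each moves forward one place, a spare vehicle is in effect carried the whole length of the line at once.

In Section 3 we construct an approximator with α = 1 + ε. At each time scale we divide the demands into well-separated *cells*, and decide only how many vehicles each cell receives. A dynamic program chooses these numbers, from the smallest scale upward.

The difficulty is that an optimal vehicle may serve demands of many scales in one movement. We show that the work it does for long windows can always be handed to an idle vehicle. Either one is idle already, or our numbers are too generous to some nearby cell. In the second case we borrow a vehicle from that cell for a very short time. A random shift of the time grid, as in Arora's dissection [1] and in the spirit of [11], makes all this borrowing cheap.

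## 2 A Lower Bound on Trees

**Theorem 1** *Fix δ ∈ (0, 1). Unless P = NP, no polynomial-time algorithm always finds a schedule of speed k^{1−δ} whose weighted latency is within a factor n^{1−δ} of the unit-speed optimum. This holds on weighted trees, with a common depot and polynomially bounded data.*

We reduce from satisfiability of formulas in which each clause is either all positive or all negative, which is NP-complete [9]. Let the formula have variables x_1, …, x_N and m clauses. For an integer s ≥ 2, put

$$\Delta=32s^2,\qquad H=(3m+4)\Delta,\qquad \eta(y)=\min\{\Delta,\;y/(4s)\}.$$

The tree has two *hubs* p and q. They are joined by the *bridge*, a path of length 4sH whose edges have length Δ. A leaf z is attached to p by an edge of length Δ.

Each clause c is a leaf at the end of a *leg*. The other vertices of the leg lie at distances y_1 = 16s² and y_{j+1} = y_j + ⌊η(y_j)⌋ from c. The first with y_j ≥ 4sH is identified with p if c is positive, and with q if c is negative.

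Every edge has length at least 4s. Call the vertices other than the leaves *posts*, and let k be the number of posts plus one. The y_j grow by a factor of at least 1 + 1/(8s) until they reach 4sΔ, and by Δ per step afterwards. Hence k = O(ms(m + log s)).

The *interior* posts of the bridge are those other than the hubs, and for these we set η_u = Δ. The interior posts of the leg of c are those other than its hub and the post nearest to c, and for these η_u = η(d(u, c)). To *open* the bridge or a leg at time τ is to declare each of its interior posts u *open* during (τ, τ + η_u).

Variable x_i has the *phase* [(i − 1)H, iH], divided into steps 0, …, 3m + 3 of length Δ. The bridge is opened at the start of steps 1 and 3m + 2. If the j-th clause contains x_i, its leg is opened at the start of steps 3j − 1 and 3j + 1.

Let E > NH be an integer. The requests are as follows.

(i) Each post has a request of weight E at every integer time in [0, E] at which it is not open.

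(ii) The leaf z has a request of weight E at each of the times 0, H, …, NH, and at every integer time in (NH, E].

(iii) Each clause has a request of weight 1, released at time 0.

We let the vehicles start wherever they wish. A common depot is obtained by postponing all requests by the diameter of the tree.

**Lemma 2** *If the formula is satisfiable, some schedule of speed 1 has weighted latency at most mNH.*

*Proof.* Put one vehicle on each post and the spare at z. Suppose a path is opened at time τ while the spare is at one of its two end posts. The spare and the vehicles on the interior posts can each advance one edge towards the other end. The edges at an interior post u have length at most η_u, so u is occupied again by time τ + η_u. By time τ + Δ the other end has a spare vehicle.

In phase i the spare moves to p, and is relayed to q if x_i is false. For each clause that x_i satisfies, it is relayed down the leg, visits the leaf and returns in time 2y_1 = Δ, and is relayed back. The last two steps bring it back to z.

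Every request of weight E has latency zero, and every clause is reached by time NH. ∎

**Lemma 3** *If some schedule of speed s has weighted latency less than E, the formula is satisfiable.*

*Proof.* Each request of weight E has latency less than 1, and each clause is reached before time E.

Call a function g from the vertices to [0, E] a *snapshot* if |g(u) − g(u′)| ≤ d(u, u′)/(4s) for all u and u′, and no post u is open at time g(u). Say that g *catches* u if u is visited during [g(u), g(u) + 2).

A snapshot catches every post u, because u has a request at time ⌈g(u)⌉. The visits to two caught vertices at distance D ≥ 4s are less than D/(4s) + 2 < D/s apart in time, so different vehicles make them. Therefore *no snapshot catches two leaves*.

Suppose clause c is reached at time t. If t ≥ NH, the constant snapshot t catches both c and z. So t lies in the phase [T, T + H] of some variable x_i.

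Let T′ be either endpoint of the phase, and suppose that no post on the leg of c is open between T′ and t. Set g = T′ off this leg, and interpolate linearly along the leg so that g(c) = t. The leg has length at least 4sH, so g is a snapshot. It catches c and z, which is impossible. We conclude that c contains x_i and that T + 2Δ < t < T + H − 2Δ.

Now suppose that a positive and a negative clause are both reached in this phase. Let c be either of them, reached at time t, and let τ be the largest multiple of Δ not exceeding t. On the side of the bridge containing c, set

$$g(u)=\max\{t,\;\tau+\eta(d(u,c))\}.$$

Then g(c) = t. At an interior post u of the leg of c, we have g(u) ∈ [τ + η_u, τ + Δ]. At the hub and on the rest of this side, g = τ + Δ. So no post u on this side is open at time g(u).

The values at both hubs lie in [T + 2Δ, T + H − 2Δ], and the bridge is never open in that interval. Linear interpolation along the bridge thus gives a snapshot that catches two leaves, a contradiction.

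Set x_i to true if a positive clause is reached in phase i, and to false otherwise. This satisfies every clause. ∎

*Proof of Theorem 1.* Take s = m^{⌈3/δ⌉}, so that k^{1−δ} ≤ s for large m. Take E = (4kmNH)^{⌈1/δ⌉}. The instance has polynomial size and n ≤ 3kE, so n^{1−δ}·mNH < E. By Lemmas 2 and 3, the supposed algorithm would decide satisfiability. ∎

We may instead give the heavy requests windows of length zero, and the clauses the window [0, NH]. The same argument then shows that, unless P = NP, there is no (α, k^{1−δ})-fleet-approximator for any α.

## 3 General Metric Spaces

**Theorem 4** *Let 0 < ε ≤ 1, and let distances and window endpoints be integers in [0, L]. There is a randomized (1 + ε, β)-fleet-approximator with β = k·(log(kLΠ)/ε)^{O(1)}. It runs in time polynomial in the input size and 1/ε, and succeeds with probability at least 1/2.*

**Corollary 5** *For weighted latency with release dates and integer data at most L, a randomized polynomial-time algorithm finds, with probability at least 1/2, a schedule of speed k·(log(knL)/ε)^{O(1)} that costs at most 1 + ε times the unit-speed optimum.*

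Most of the work concerns a slightly more convenient version of the problem. Put

$$h=\lceil\log_2L\rceil+1,\qquad \Lambda=\lceil10\ln\Pi\rceil+1,\qquad R=\lceil200h^2\Lambda/\varepsilon\rceil,\qquad \sigma_i=R^i .$$

**Proposition 6** *Suppose that the vehicles may start anywhere, that distances are at most L, and that every window lies in [0, L] and has length greater than 2. Let OPT be the least penalty at speed 1. In randomized polynomial time we can find a schedule of speed O(kR¹⁴) with expected penalty at most (1 + 4ε)OPT.*

For the analysis, fix an optimal schedule. For each demand that it serves, fix one visit that does so. Call the other demands *missed*.

**Slabs.** Choose θ uniformly from {0, …, σ_{h−1} − 1}, and put o = −θ − 2σ_{h−1}. For each integer i ≤ h, the *slabs* of level i are the intervals [o + aσ_i, o + (a + 1)σ_i) with a an integer. The interval [0, L] lies inside the *top slab* [o, o + σ_h).

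A slab of level less than h has a *position* in {0, …, R − 1} within the slab one level higher that contains it. It is *leading* if its position is 0.

A slab J of level i has R + 2 *subslabs*: the R slabs of level i − 1 inside it, and the one adjacent on either side. Let J° be their union. Let J⁺ be J extended by 2σ_{i−1} on each side, and put

$$V(J)=\{v: I_v\subseteq J^+\}.$$

The length of J⁺ is at most 2σ_i, and V(J′) ⊆ V(J) for every subslab J′ of J. A demand lies in at most two sets V(J) per level, and in none at levels i ≤ 0. At level h, only the top slab has demands.

**Lemma 7** *In polynomial time we can discard demands of total penalty at most ε·OPT so that the following holds. For every slab J, of level i say, the remaining demands of V(J) are partitioned into groups of diameter at most σ_{i+1}. All but at most k of these groups are at distance more than 2σ_i from every other group.*

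*Proof.* We treat each slab separately, using the original set V(J). Write σ = σ_i and b = ⌈4h/ε⌉, and let μ be the missed penalty in V(J).

The demands of V(J) served by one optimal vehicle are within 2σ of each other. Charikar, Khuller, Mount and Narasimhan [6] give a greedy algorithm that finds k balls of radius 3r holding as much weight as any k balls of radius r, all centered at input points. We thus obtain k centers such that the demands farther than 6σ from all of them have penalty at most μ.

Classify these demands by their distance to the nearest center, in shells of width 2σ. Discard the lightest of the first b shells, at a cost of at most μ/b. Group the demands on the inner side of this shell by nearest center. This gives at most k groups, of diameter at most 4(b + 3)σ.

For the demands on the outer side we use region growing, as in [10]. Grow a ball around one of them in steps of 2σ, until the next shell has at most 1/b times the penalty of the ball. Make the ball a group, discard the shell, and repeat with what is left. A ball grows for at most 2b ln Π steps, so its diameter is at most Rσ. The discarded shells cost at most μ/b in total.

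Summing over slabs, we discard penalty at most 2h·2·OPT/b ≤ ε·OPT. Finally, remove from each group any demand discarded for another slab. ∎

From now on we ignore the discarded demands.

**Cells and allocations.** In each slab of level i, join two groups if their distance is at most 2σ_i. The connected components are the *cells* of the slab. A cell W is a set of demands together with its slab J_W. The top slab has a single cell, the *root*.

Let g(W) ≤ k be the number of groups in W. The numbers g(W) − 1 sum to at most k over the cells of a slab. Choose a representative of each group, and call one of them the *base* of W. The representatives are spanned by a tree of length at most 3(g(W) − 1)σ_{i+1}, which we call the *frame* of W. In particular, W has diameter at most 3kσ_{i+1}.

A cell of level i − 1 is connected by steps of length at most σ_i. So every cell X of a subslab of J lies within one cell W of J, and we call X a *child* of W.

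We say that X is *below* W if it has lower level, J_X ⊆ J_W° and X ⊆ W. In that case the *chain* from X to W consists of X, the cells containing X in the successively larger slabs that contain J_X, up to one level less than that of W, and finally W. Each cell of the chain is a child of the next.

For a function ν on cells and a slab Q, let ν(W | Q) be the sum of ν(X) over the cells X of Q with X ⊆ W. An *allocation* is a function ν with values in {0, …, k, ∞} such that ν(W | J′) ≤ ν(W) for every cell W and every subslab J′ of J_W. Applying this along chains gives

$$\nu(W\mid Q)\le\nu(W)\qquad\text{if }Q\subseteq J_W^{\circ}\text{ has lower level than }W. \tag{1}$$

Summing (1) over the children of W in a subslab J′ gives

$$\nu(W\mid Q)\le\nu(W\mid J')\qquad\text{if }Q\subseteq (J')^{\circ}\text{ has lower level than }J'. \tag{2}$$

The pointwise minimum of allocations is an allocation.

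Let A(W) be the set of optimal vehicles that serve a demand of W, and put a(W) = |A(W)|. Two cells of a slab of level i are more than 2σ_i apart, so their sets A are disjoint. Hence a is an allocation.

**Slots.** A *slot* is a pair (W, Q), where W is a cell of some level i and Q ⊆ J_W° is a leading slab of level i − 4. A cell has at most 2R³ slots. The slot is *idle* under ν if ν(W | Q) < ν(W).

Let v be a demand, and choose j so that σ_{j−2} < |I_v| ≤ σ_{j−1}. Take the slab of level j containing the left endpoint of I_v. Its cell U that contains v is the *owner* of v. Note that I_v ⊆ J_U°.

**Claim 1** *Let v have an owner of level j. Let i ≤ j, let t ∈ I_v, and let J′ be the slab of level i − 1 containing t. Then I_v contains a leading slab Q of level i − 4 with Q ⊆ (J′)°.*

*Proof.* Since |I_v| > σ_{i−2}, the window contains an interval of length 2σ_{i−3} with t as an endpoint. This interval lies in (J′)° and contains a whole slab of level i − 3. Take the first slab of level i − 4 inside that one. ∎

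**A covering subroutine.** Suppose we have some demands and a list of slots. Each slot has a nonnegative integer price, a length budget and a set of eligible demands. A *tour* for the slot (W, Q) is a closed walk from the base of W within the budget. It *covers* the eligible demands that it visits.

**Lemma 8** *In polynomial time we can choose at most Λ tours per slot with the following property. Suppose that one tour each in slots of total price C\* can cover all the demands except for penalty at most P\*, an integer. Then the price of the slots we use, plus the penalty we leave uncovered, is at most (1 + ε)P\* + 4ΛC\*.*

*Proof.* Guess integers P ∈ [P\*, (1 + ε)P\*] and C ∈ [C\*, 2C\*]. Polynomially many guesses suffice, and we keep the cheapest outcome. We use the orienteering algorithm of [2]. After the usual rounding of weights, it finds a closed walk from a given point, within a given budget, that collects at least a quarter of the largest possible weight.

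Run at most Λ rounds. At the start of a round, let e be the uncovered penalty minus P, and stop if e ≤ 0. Examine in turn the slots of price c ≤ C. For each, find a tour by orienteering on its uncovered eligible demands. If this covers penalty x, accept it when 8Cx ≥ ec. End the round as soon as it has covered penalty e/10.

Suppose a round examines all these slots and covers less than e/10. Consider the demands of the comparison tours that are still uncovered. Their penalty exceeds 9e/10, by the definition of e. On the other hand, the accepted slots account for less than 4e/10 of it, and the rejected slots for at most e/2. This is a contradiction.

So each round multiplies e by at most 9/10. Since e is an integer, Λ rounds bring it to zero or below. The tours of a round other than the last have total price at most (8C/e)(e/10), and the last has price at most C. The total price is therefore at most 2CΛ. ∎

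**The algorithm.** For each cell U, in order of increasing level, and each m ∈ {0, …, k}, we compute a *plan* (U, m). It has an allocation ν_{U,m}, a set Z_{U,m} of abandoned demands, and a cost f(U, m). The allocation is finite exactly on U and its descendants, and ν_{U,m}(U) = m.

(i) For each subslab of J_U, choose numbers m_X for the children X of U in that subslab. They have sum at most m and minimize Σ f(X, m_X). This is a simple dynamic program.

(ii) Let ν⁰ be the pointwise minimum of all the chosen allocations ν_{X,m_X}, and then set ν⁰(U) = m. (An empty minimum is ∞.) This is an allocation.

(iii) List the slots (W, Q) such that W is U or is below U, and ν⁰(W) ≥ 1. If W has level i, the budget is 6(ν⁰(W) + g(W))σ_{i+1}. A demand v owned by U is eligible if Q ⊆ I_v, and either W = U or I_v meets J_W.

(iv) A listed slot that is idle under ν⁰ has price 0. For any other, choose a cell X ⊆ W of Q and a number m′ < ν⁰(X) that minimize f(X, m′). This minimum is the price, and the plan (X, m′) is the *loan* of the slot.

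(v) Apply Lemma 8 to the demands owned by U. Let ν_{U,m} be the minimum of ν⁰ and the allocations of the loans of all slots used. Let Z_{U,m} consist of the owned demands left uncovered, together with those abandoned by these loans or by the plans chosen in (i). Let f(U, m) be the sum of the costs chosen in (i), the prices paid and the penalty left uncovered.

A loan exists in (iv), because a listed slot that is not idle has ν⁰(W | Q) = ν⁰(W) ≥ 1. By induction, Z_{U,m} has penalty at most f(U, m). There are at most 2h cells per demand, so the computation takes polynomial time. We will carry out the plan (root, k), and we first bound its cost.

**Lemma 9** *E[f(root, k)] ≤ (1 + ε)²·OPT.*

*Proof.* Let φ(U) be the maximum of f(U, m) over m ≥ a(U). Let μ(U) be the missed penalty owned by U. We claim that

$$\varphi(U)\le(1+\varepsilon)\mu(U)+\sum_{X\text{ child of }U}\varphi(X)+8\Lambda\sum_{X\text{ leading}}\varphi(X). \tag{3}$$

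The last sum is over the cells X ⊆ U of lower level whose slabs are leading.

Fix m ≥ a(U). In step (i) we could choose m_X = a(X), which accounts for the first sum. It remains to give a comparison solution for Lemma 8.

Let v be owned by U and served by the optimal vehicle ω at time t. Call a cell W *good* if ω ∈ A(W) and a(W) ≤ ν⁰(W). The cell U is good. Starting from U, pass repeatedly to a good child in the subslab containing t, for as long as there is one. Suppose we stop at W, of level i, and let J′ be its subslab containing t.

Put ν′ = min(ν⁰, a). Either ω belongs to A(X) for no child X of W in J′, or the child for which it does has ν′(X) < a(X). In both cases

$$\nu'(W\mid J')\le a(W)-1<\nu^0(W).$$

Take Q from Claim 1. We have Q ⊆ J_W°: if W = U this is because Q ⊆ I_v, and otherwise it is because J′ ⊆ J_W. So (W, Q) is a listed slot, and v is eligible for it. Assign v to this slot.

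By (2), ν′(W | Q) < ν⁰(W). Hence either the slot is idle under ν⁰, or some cell X ⊆ W of Q has a(X) < ν⁰(X). In the latter case the price is at most f(X, a(X)) ≤ φ(X). A given X arises in this way from at most two slots. So the slots that receive demands have total price at most 2Σ_{X leading} φ(X).

All demands assigned to (W, Q) lie on the routes that the vehicles of A(W) follow during J_W⁺. There are a(W) ≤ ν⁰(W) such routes. Each has length at most 2σ_i and passes through a demand of W, so it can be attached to the frame by an edge of length at most σ_{i+1}. Doubling the frame, the routes and these edges gives one tour within the budget. Lemma 8 now yields (3).

We next unroll (3). Define

$$\kappa(U,v)=\mathbf 1[U\text{ owns }v]+\sum_{X\text{ child of }U}\kappa(X,v)+8\Lambda\sum_{X\text{ leading}}\kappa(X,v).$$

Then φ(root) ≤ (1 + ε)Σ_{v missed} π_v κ(root, v).

Fix v, and let λ_j be the sum of κ(U, v) over the cells U of level j. Only the cells containing v contribute, and there are at most two. The value λ_j is 1 at the level of the owner and 0 at lower levels.

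Let χ_i indicate that v ∈ V(J) for some slab J of level i in position 0 or R − 1. A cell is a child of at most two cells, and of two only if its slab is in one of these positions. So above the level of the owner,

$$\lambda_j\le(1+\chi_{j-1})\lambda_{j-1}+16\Lambda\sum_{i<j}\chi_i\lambda_i .$$

Summing over levels gives λ_j ≤ 1 + 17Λh Σ_{i<j} χ_i λ_i. By induction,

$$\lambda_h\le\prod_{i=1}^{h-1}(1+17\Lambda h\,\chi_i).$$

If χ_i = 1, the slab of level i containing the left endpoint of I_v has position 0, 1, R − 2 or R − 1. For i = h − 1 its position is 2 or 3, so χ_{h−1} = 0. For 1 ≤ i ≤ h − 2 these positions are distinct base-R digits of a number that is uniform modulo R^{h−1}. They are therefore independent and uniform, and

$$E[\lambda_h]\le(1+68\Lambda h/R)^h\le1+\varepsilon .$$

Since f(root, k) ≤ φ(root), the lemma follows. ∎

Write ν = ν_{root,k} and Z = Z_{root,k}. The allocation ν is finite on every cell. It is a minimum over many plans, so a slot on which one of them relied may no longer be idle. We show that the work of such a slot can be moved to a slot that is.

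**Lemma 10** *Each demand v ∉ Z can be assigned to a slot (W, Q) that is idle under ν and has Q ⊆ I_v. If W has level i, the demands assigned to (W, Q) lie on a closed walk of length O(kR⁶σ_i) from the base of W.*

*Proof.* Every plan, with allocation ν̃ and abandoned set Z̃, has the following property:

$$\tilde\nu\le\nu_{X,\tilde\nu(X)}\quad\text{and}\quad \tilde Z\supseteq Z_{X,\tilde\nu(X)}\qquad\text{whenever }\tilde\nu(X)<\infty .$$

This is trivial at the plan's own cell. At any other cell X, the value ν̃(X) is attained by a plan chosen in (i) or by a loan, and we apply induction to that plan.

Let U own v, and let ν⁰ be the allocation from step (ii) of the plan (U, ν(U)). By the property above, ν ≤ ν⁰, and this plan covers v by a tour of some slot (W₀, Q₀). Let W be the lowest cell on the chain from W₀ to U with ν(W) = ν⁰(W). There is one, since U qualifies.

Suppose W = W₀. Either (W₀, Q₀) was idle under ν⁰, or its loan strictly lowered the value of a cell of Q₀ inside W₀. In both cases the slot is idle under ν, and we assign v to it.

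Otherwise, let W′ be the child of W on the chain, and let J′ be its slab. As ν(W′) < ν⁰(W′), we have

$$\nu(W\mid J')<\nu^0(W\mid J')\le\nu^0(W)=\nu(W).$$

By eligibility, I_v contains a time t in J_{W₀} ⊆ J′. Take Q from Claim 1, with i the level of W. As in Lemma 9, Q ⊆ J_W°. By (2) the slot (W, Q) is idle under ν, and we assign v to it.

Now fix (W, Q), with W of level i. Its demands have at most 2h owners, since each owner is W or has W below it. Fix one owner and its allocation ν⁰. Consider the cells X that are equal to or below W and have ν⁰(X) ≥ 1. Take their frames, and all tours that the owner's plan uses in their slots. Join the base of each X ≠ W to the frame of the next cell on its chain to W. This gives a connected network containing all the assigned demands of this owner.

Within one slab, of level l say, the numbers ν⁰(X) + g(X) sum to at most 3k. The tours in that slab therefore have total length at most 2R³·Λ·18kσ_{l+1} = O(kR⁵σ_l). The frames and joining edges add O(kR²σ_l).

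At most 2σ_i/σ_l slabs of level l are involved. Summing over levels and owners gives length O(h²kR⁵σ_i) = O(kR⁶σ_i). Doubling the network gives the walk. ∎

**Lemma 11** *With k vehicles of speed O(kR¹⁴), the walk of every slot (W, Q) in Lemma 10 can be traversed within the closure of Q.*

*Proof.* We first give each cell X a set S(X) of ν(X) vehicles, the root receiving all k. For X other than the root, consider the slab one level higher that contains the times just before J_X begins. It has J_X as a subslab. Let X⁻ be its cell containing X. We require that

(a) cells of the same slab receive disjoint sets;

(b) S(X) ⊆ S(W) whenever X is a child of W and J_X ⊆ J_W;

(c) S(X) ⊆ S(X⁻).

We proceed in order of time. Suppose that new slabs begin at time τ at all levels up to p, and at no higher level. Treat their cells from the lowest level upward.

Let X be a new cell, and let Y ⊆ X be a new cell one level lower. Then S(Y) ⊆ S(Y⁻) ⊆ S(X⁻), by (c) for Y and (b) for Y⁻. Begin S(X) with the union of these sets S(Y), which has at most ν(X) elements. The new cells X with a common X⁻ have total allocation at most ν(X⁻). So their sets can be completed disjointly inside S(X⁻). This gives (a) and (c), and gives (b) at levels less than p. At level p, conditions (b) and (c) coincide.

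At any time in the top slab, each vehicle belongs to a lowest current cell W′, of level l say. This remains its lowest cell throughout the current slab of level l − 1. We call that slab a *free period* of the vehicle, of rank l.

At the start of a free period, the vehicle moves to the base of W′. Just before, it belonged to S(W′) or, by (c), to S((W′)⁻). Its previous base therefore lies in that cell, and the move has length at most 3kσ_{l+2}.

Next fix a slab J of level i and a slab Q. Consider the slots (W, Q) that have a walk and for which W is a cell of J. Suppose i < h. The slab of level i + 1 containing Q has J as a subslab. For each of its cells Ŵ,

$$\nu(\hat W)-\nu(\hat W\mid Q)\;\ge\sum_{W\text{ cell of }J,\;W\subseteq\hat W}\bigl(\nu(W)-\nu(W\mid Q)\bigr).$$

Every term on the right is nonnegative, and each idle slot contributes at least 1. The left side counts the vehicles of S(Ŵ) that belong to no cell of Q. So we can give distinct such vehicles to the slots with W ⊆ Ŵ. For i = h we do the same with Ŵ the root, noting that Q ⊆ [0, L].

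Each chosen vehicle has a free period that contains Q and has rank between i − 3 and i + 1. Its base lies in Ŵ, within 3kσ_{i+2} of the base of W.

Finally, consider a free period of rank l. Its slots belong to cells of levels l − 1, …, l + 3. Their slabs Q begin at grid points of level l − 4 and have length at least σ_{l−5}. At most ten begin at any one such point, since there are five levels and at most two slabs J per level.

At each of these points the vehicle makes its initial move, if that is due, traverses the walks whose slabs begin there, and returns to its base. The total length is O(kR⁶σ_{l+3}). At speed O(kR¹⁴) this takes time at most σ_{l−5}. ∎

*Proof of Proposition 6.* By Lemmas 10 and 11, whose constructions take polynomial time, we serve every demand that is neither discarded nor in Z. By Lemmas 7 and 9, the expected penalty is at most (ε + (1 + ε)²)OPT ≤ (1 + 4ε)OPT. ∎

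*Proof of Theorem 4.* Let s ≥ 2 be an integer, fixed below. Multiply all times and distances by M = 14s². For each vehicle, attach a new point to its depot by an edge of length 3s. Place there a demand of penalty 3Π whose window is the single time −3s. Extend every window by 2 on both sides, and let the vehicles start anywhere. The optimal penalty does not increase.

After a translation of time, Proposition 6 applies, and we use it with ε/8. Its speed bound depends on s only through log s. So we can choose s = k·(log(kLΠ)/ε)^{O(1)} to be at least that bound.

By Markov's inequality, one run has penalty at most (1 + ε)OPT with probability at least ε/4. The best of ⌈4/ε⌉ runs succeeds with probability at least 1/2. A successful run has penalty less than 3Π, so it serves all k new demands. These are at least 6s apart and share a window of length 4, so each has its own vehicle.

Keep only the visits that serve original demands. Move any visit time within 2 of a multiple of M to that multiple, and start each vehicle at the corresponding depot at time 0. The served demands are now visited within their unextended windows.

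A move between distinct points has length D ≥ M, and is left with time at least D/s − 3s − 4 ≥ D/(2s). Dividing times and distances by M gives the required schedule, of speed 2s. ∎

*Proof of Corollary 5.* Put d_0 = 0 and d_{j+1} = ⌊(1 + ε)(d_j + 1)⌋, stopping at the first d_p ≥ (n + 1)L. Replace request v by demands with windows [r_v, r_v + d_j], for j = 0, …, p. For j < p the penalty is w_v(d_{j+1} − d_j). For j = p it is one more than twice the sum of all penalties of the first kind.

Some optimal schedule makes each visit as early as possible. Its latencies are integers at most (n + 1)L. A latency F incurs penalty w_v d_j, where j is least with d_j ≥ F. This penalty is always at least w_v F, and it is at most (1 + ε)w_v F when F is an integer.

The schedule of Theorem 4 therefore serves every demand with j = p, and its weighted latency is at most (1 + ε)² times the optimum. Replacing ε by ε/3 completes the proof. ∎

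## 4 Conclusion

For polynomially bounded integer data and fixed ε, speed k·polylog(kn) lets a randomized polynomial-time algorithm come within 1 + ε of the optimal weighted latency with release dates. Speed k^{1−δ} does not suffice unless P = NP. The same two bounds hold for fleet-approximators. Goemans and Kleinberg [11] asked which pairs (α, β) admit a TSP-approximator. For fleets with time windows, we have seen that the exponent of k in β does not depend on the constant α > 1.

Our bounds do not determine the speed needed by a fixed number of vehicles, and the powers of the logarithm are surely larger than necessary. It would also be interesting to remove the randomization, and to know how speed can be traded for vehicles. The instances of Section 2 depend on there being very few spare vehicles. Does a fleet of (1 + δ)k vehicles need only speed polylog(knL)/δ?
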